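# How Often Can One Change One's Mind? Reversals in the Co-evolution of Opinions and Social Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-time model of Wang, Luo and Gao, $n$ individuals hold real opinions $v_i$, the edges of a graph carry symmetric signed weights $w_{ij}$, and the two evolve by $v_i'=\sum_j w_{ij}v_j$ and $w_{ij}'=v_iv_j$. They studied where the system ends. We ask how many times an individual can switch sides on the way.

On the complete graph with self-appraisals, the maximum over all initial conditions is exactly $n-1$, the same as if the ties were frozen. Among connected graphs with self-appraisals, the complete graph is the only one that obeys this bound.

The bound can fail exponentially. Deleting $m<n/3$ disjoint edges from the complete graph allows at least $2^m(n-3m)-1$ reversals, and some trees of maximum degree at most three allow at least $2^{n/3}$. The lower bounds are worst-case results, attained on open sets of specially constructed initial conditions.

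## 1 Introduction

A group that splits into two camps rarely does so in one step. People are persuaded and then persuaded back, and friendships sour and recover. A description of the final camps does not say how much of this wavering can take place.

Wang, Luo and Gao [1] proposed a model in which camps form through two feedback rules. People move towards their friends and away from their enemies, while ties improve with agreement and deteriorate with disagreement. Their main theorem says that on the complete graph, for generic initial conditions, either the network becomes structurally balanced or all opinions tend to zero. In their simulations some opinions and ties change sign before this happens. How many such changes are possible?

With a frozen symmetric tie matrix the answer is classical. Each opinion is a combination of at most $n$ real exponentials, so it changes sign at most $n-1$ times on any graph. When ties respond to opinions, the system is nonlinear and the eigenvectors of the tie matrix rotate, so this argument is lost. We show that the answer then depends strongly on whether everyone knows everyone else.

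### 1.1 Our Contribution

Let $\rho(G)$ be the supremum of the number of sign changes of one opinion, over all individuals and initial conditions on an $n$-vertex graph $G$. Time is continuous and ties are symmetric throughout. As in [1], the complete graph $K_n$ includes a loop, or self-appraisal, at each vertex.

1. **The complete graph.** We prove $\rho(K_n)=n-1$. The upper bound holds for every linear combination of opinions, including the average opinion and the difference between two individuals. A tie changes sign at most $2n-1$ times, and $2n-3$ changes can occur (Theorem 4.1 and Proposition 4.4).
2. **Every other connected graph.** If $G$ is connected, has all loops and is not complete, then $\rho(G)\ge n$ (Theorem 4.5).
3. **Exponentially many reversals.** With or without loops, deleting $m<n/3$ disjoint edges from $K_n$ gives $\rho\ge 2^m(n-3m)-1$. The same bound holds for a tree of maximum degree at most three (Theorem 4.6). A network with a single triangle can lose and regain structural balance exponentially often (Corollary 4.8).

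For large $n$, one missing tie is thus enough to nearly double the number of reversals. Our constructions use widely separated scales and say nothing about random initial conditions. We prove no upper bound for incomplete graphs.

## 2 Related Work

### 2.1 Opinion Dynamics and Structural Balance

Altafini [2] studied opinions on a fixed signed network. Marvel et al. [3] analyzed the tie dynamics $W'=W^2$, which has no opinions. Mei et al. [4] treated discrete appraisal dynamics on incomplete graphs, and [5] is a recent survey. The closest work is [1], from which we take the model and its conserved matrix $C=VV^T-W^2$. We know of no earlier bound on the number of reversals in this model for general initial conditions.

Transients have been counted in other systems. For majority dynamics, a Lyapunov function bounds their length [6]. Ferraioli, Goldberg and Ventre [7] built exponentially long best-response sequences in opinion games, using exponentially spread weights and an adversarial order of moves. Šíma and Orponen [8] built exponential transients in continuous-time symmetric Hopfield networks.

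We borrow from such constructions the plan of chaining gadgets on decreasing scales. Their gadgets use thresholds or saturation, which the present model lacks. Ours uses one missing tie to perform a multiplication. We combine it with the standard fact that composing Chebyshev polynomials produces exponentially many real roots.

### 2.2 Oscillation Theory

Sturm proved that a nontrivial combination of the first $n$ eigenfunctions of a Sturm–Liouville problem has at most $n-1$ interior zeros. Liouville's proof divides by the first eigenfunction and applies Rolle's theorem; see [9]. The same operation underlies the Darboux–Crum transformation [10].

The opinion equation $V''=(2|V|^2-C)V$ of [1] is the classical Garnier system, whose connection with Darboux transformations is known [11, 12]. With the opposite sign of the nonlinearity, it is satisfied by suitably normalized bound states of a reflectionless potential [13].

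Sturm's theorem does not apply directly to opinions, since no boundary conditions are prescribed and the potential can blow up. We use Liouville's step, and show that it turns the co-evolution model into its opposite-sign version in one dimension less. That version is preserved by further steps.

## 3 Co-Evolution Model

Let $G$ be a graph on $\{1,\dots,n\}$, possibly with loops, and write $i\sim j$ for adjacency. The state consists of $V=(v_i)$ and a symmetric matrix $W=[w_{ij}]$ *supported on* $G$, meaning that $w_{ij}=0$ unless $i\sim j$. It evolves by

$$
v_i'=\sum_{j\sim i}w_{ij}v_j,\qquad w_{ij}'=v_iv_j\quad(i\sim j). \tag{1}
$$

On $K_n$ this is $V'=WV$, $W'=VV^T$. Loops are ignored when we speak of trees, cycles and degrees.

A function $f$ has at least $N$ *reversals* if there are times $t_0<\dots<t_N$ with $f(t_{k-1})f(t_k)<0$ for all $k$. We count reversals within the interval of existence of the solution. The inequalities are strict, so every lower bound below holds on an open set of initial conditions. The system is autonomous, so we may construct examples on any time interval.

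Two approximation lemmas are used for the lower bounds. They are proved in Appendix A. The first says that individuals with very weak opinions respond to the rest of the network and barely affect it.

**Lemma 3.1.** *Partition the vertices into $X$ and $Y$, where $X$ may be empty. Let $(V,W)$ solve (1) on the induced graph $G[X]$ over a compact interval $I$. Let $B$ be a constant symmetric matrix supported on $G[Y]$. Suppose that*

$$
y_i'=(By)_i+\sum_{k\in X,\ k\sim i}\omega_{ik}v_k,\qquad \omega_{ik}'=y_iv_k,\qquad z_{ij}'=y_iy_j, \tag{2}
$$

*where $i,j\in Y$, $k\in X$, and $\omega,z$ are indexed by edges. Then for small $\eta>0$ there is a solution of (1) on $G$ over $I$ with the following uniform limits as $\eta\to0$. Its restriction to $X$ tends to $(V,W)$, and*

$$
v_i/\eta\to y_i,\qquad w_{ik}/\eta\to\omega_{ik},\qquad (w_{ij}-B_{ij})/\eta^2\to z_{ij}.
$$

The second says that symmetric ties can imitate one-way influence.

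**Lemma 3.2.** *Let $A$ be a strictly lower triangular matrix supported on $G$, and let $x'=Ax$ on a compact interval $I$. There is a sequence of solutions of (1) on $I$ with $V\to0$ in which suitable positive multiples of each $v_i$ tend to $x_i$. For an edge $ij$ with $A_{ij}=A_{ji}=0$, we can also make positive multiples of $w_{ij}$ tend to any given primitive of $x_ix_j$. All limits are uniform.*

## 4 Analysis of Opinion and Social Tie Reversals

We first bound the number of reversals on the complete graph, and then study the effect of missing ties.

### 4.1 Reversals on the Complete Graph

Let
$$\mathcal K(t)=\operatorname{span}\{V(t),\,W(t)V(t),\,W(t)^2V(t),\dots\}.$$
Its dimension is at most the number of distinct eigenvalues of $W(t)$.

**Theorem 4.1.** *Consider any solution of (1) on $K_n$ with $V(0)\ne0$, and let $d=\dim\mathcal K(0)\le n$. Count zeros with multiplicity over the whole interval of existence.*

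1. *For every $a\in\mathbb R^n$, the function $a\cdot V(t)$ vanishes identically or has at most $d-1$ zeros.*
2. *Every tie $w_{ij}(t)$ is constant or has at most $2d-1$ zeros.*

If $V(0)=0$, the solution is constant. So for every initial condition, all opinions and ties eventually have constant signs. The signs of the ties between distinct individuals change at fewer than $n^3$ instants. When $V(0)$ is an eigenvector of $W(0)$, the case solved explicitly in [1], we have $d=1$ and nobody changes sides.

The proof is an induction over the two systems

$$
V'=WV,\qquad W'=\sigma VV^T,\qquad \sigma\in\{1,-1\}, \tag{3}
$$

with $W$ symmetric.

**Lemma 4.2.** *Along a solution of (3), the matrix $C=VV^T-\sigma W^2$ and the space $\mathcal K(t)$ are constant.*

*Proof.* Both $(VV^T)'$ and $\sigma(W^2)'$ equal $WVV^T+VV^TW$.

Fix a time $s$. The states with $V\in\mathcal K(s)$ and $W\mathcal K(s)\subseteq\mathcal K(s)$ form a linear subspace. It contains the state at time $s$, and the vector field (3) is tangent to it. Hence $\mathcal K(t)\subseteq\mathcal K(s)$ for all $t$. Exchanging $s$ and $t$ gives equality. ∎

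The main step removes one dimension.

**Proposition 4.3.** *Let $(V,W)$ solve (3) in $\mathbb R^d$, with either sign, and suppose $\mathcal K=\mathbb R^d$. Let $c$ be the largest eigenvalue of $C$, let $e$ be a corresponding unit eigenvector, and put $L=cI-C$. Then:*

1. *The function $\lambda(t)=e\cdot V(t)$ never vanishes, and $L$ is positive definite on $e^\perp$.*
2. *There is a solution $(\widetilde V,\widetilde W)$ of (3) in $e^\perp$, with $\sigma=-1$ and on the same time interval, such that*
$$(V/\lambda)'=L^{1/2}\widetilde V/\lambda .$$

The proposition is proved in Appendix B.1. The theorem follows from it.

*Proof of Theorem 4.1.* We prove part 1 for both systems (3), by induction on $d$. If $d=0$, then $V\equiv0$. Otherwise restrict to $\mathcal K$ by Lemma 4.2, and replace $a$ by its projection onto $\mathcal K$. Proposition 4.3 gives

$$
\Big(\frac{a\cdot V}{\lambda}\Big)'=\frac{(L^{1/2}a)\cdot\widetilde V}{\lambda}.
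$$

If the right side vanishes identically, then $a\cdot V$ is a constant multiple of $\lambda$, so it is identically zero or has no zeros. If not, the right side has at most $d-2$ zeros by induction. Rolle's theorem then allows $a\cdot V$ at most $d-1$ zeros.

For part 2, the derivative $w_{ij}'=v_iv_j$ vanishes identically or has at most $2d-2$ zeros. Apply Rolle's theorem again. ∎

The bound for opinions is attained, and all individuals can come within one of it in the same solution.

**Proposition 4.4.** *Let $n\ge2$. On $K_n$ there is a solution in which one opinion has $n-1$ reversals and each of the others has at least $n-2$. There is also a solution in which a tie has at least $2n-3$ reversals.*

The proof is in Appendix B.2. Thus $\rho(K_n)=n-1$, and the largest total number of opinion reversals lies between $(n-1)^2$ and $n(n-1)$.

### 4.2 Reversals on General Graphs

The bound of Theorem 4.1 characterizes the complete graph.

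**Theorem 4.5.** *Let $G$ be a connected graph on $n$ vertices with a loop at every vertex. If $G\ne K_n$, then $\rho(G)\ge n$.*

The proof, in Appendix C.1, uses an individual with two neighbors who do not know each other. We arrange for their influences to cancel at first order. Their nonlinear corrections do not cancel, and this supplies one more reversal.

Several missing ties can have a much larger effect.

**Theorem 4.6.** *Let $m\ge0$ and $n>3m$. With any set of loops, the bound*

$$
\rho(G)\ge 2^m(n-3m)-1
$$

*holds for the complete graph on $n$ vertices with $m$ disjoint edges deleted. It also holds for some $n$-vertex tree of maximum degree at most three. For every $n\ge3$, a suitable $m$ gives $\rho(G)\ge2^{n/3}$ in both cases.*

We work on $I=[-1,1]$. Say that a vertex $a$ *emits* a continuous function $s$ in $G$ if there are solutions $(V^\nu,W^\nu)$ of (1) on $I$ and positive numbers $\epsilon_\nu\to0$ such that

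$$
V^\nu\to0\quad\text{and}\quad v_a^\nu/\epsilon_\nu\to s\qquad\text{uniformly on } I.
$$

No bound on $W^\nu$ is required. The functions emitted by $a$ are closed under uniform limits, by a diagonal argument. They are also closed under multiplication by nonzero constants, since $(-V,W)$ is a solution whenever $(V,W)$ is. If some vertex emits a function with $N$ reversals, then $\rho(G)\ge N$.

**Proposition 4.7.** *Let the vertex set of $G$ be $X$ together with three further vertices $p,q,b$, and let $a\in X$. Suppose that:*

- *$b\sim p$ and $b\sim q$;*
- *$p\sim a$ and $q\not\sim a$;*
- *$p$ and $q$ have the same neighbors in $X\setminus\{a\}$.*

*If $P$ is a polynomial and $a$ emits $P'$ in $G[X]$, then $b$ emits $PP'$ in $G$.*

The proof is in Appendix C.2. The individuals $p$ and $q$ hold nearly constant opposite opinions, and $b$ responds to their sum. The leading effects of their common neighbors cancel in this sum. The tie between $p$ and $a$ integrates $P'$ to $P$, so the influence of $a$ on $p$ is proportional to $PP'$. Nothing cancels this term, because the tie between $q$ and $a$ is missing.

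*Proof of Theorem 4.6.* Put $d=n-3m$. Both graphs start from $d$ vertices that contain a spanning path ending at a vertex $a_0$. We then add triples $p_i,q_i,a_i$ for $i=1,\dots,m$.

- For the tree, use only the path and the edges $a_{i-1}p_i$, $p_ia_i$ and $a_iq_i$.
- For the dense graph, use all edges except the $m$ disjoint edges $a_{i-1}q_i$.

In both cases, the $i$-th addition satisfies the adjacency conditions of Proposition 4.7 with $(a,p,q,b)=(a_{i-1},p_i,q_i,a_i)$.

Let $T_N$ be the Chebyshev polynomial of degree $N$. The functions $x_k=T_d^{(d-k+1)}$, $1\le k\le d$, satisfy $x_1'=0$ and $x_k'=x_{k-1}$. By Lemma 3.2, applied along the path, $a_0$ emits $T_d'$.

The identity $T_{2N}=2T_N^2-1$ gives $T_{2N}'=4T_NT_N'$. By Proposition 4.7 and induction, $a_m$ emits $T_N'$ with $N=2^md$. This polynomial has $N-1$ simple zeros in $(-1,1)$, which proves the bound.

For the last statement, choose $d\in\{3,4,5\}$ with $d\equiv n\pmod 3$. Then $d\,2^{-d/3}\ge3/2$, so $N\ge\frac32\,2^{n/3}\ge2^{n/3}+1$. ∎

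The same oscillation can be passed to a triangle. Recall that a triangle is strictly balanced when the product of its three weights is positive.

**Corollary 4.8.** *For every $n\ge5$ there is an $n$-vertex graph whose only cycle is a triangle, and a solution on it in which the product of the triangle's weights has at least $2^{(n-1)/3}$ reversals.*

*Proof.* Take the tree above on $n-2$ vertices. A vertex $a$ in it emits $T_N'$ with $N\ge\frac32\,2^{(n-2)/3}\ge2^{(n-1)/3}$. Hence there is a solution in which some primitive $\phi$ of $v_a$ alternates in sign at the $N+1$ extremal points of $T_N$.

Add vertices $p,q$ forming a triangle with $a$. With $B=0$, system (2) has the solution

$$
(y_p,\omega_{pa})=(\cosh\phi,\sinh\phi),\qquad (y_q,\omega_{qa})=(\sinh\phi,\cosh\phi),
$$

and we can choose the primitive $z_{pq}$ to be positive on $I$. By Lemma 3.1, for small $\eta$ the product $w_{pa}w_{qa}w_{pq}$ has the sign of $\phi$ at those $N+1$ points. ∎

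## 5 Conclusion and Future Work

On the complete graph with self-appraisals, evolving ties allow no more reversals in the worst case than frozen ties do. On every other connected graph with self-appraisals they allow more, and on some graphs exponentially more.

We do not know whether $\rho(G)$ is finite for every graph, or how it grows on complete graphs without loops. On $K_n$, the maximum number of reversals of a tie is determined only to within two. The number of reversals under random initial conditions also remains open.

## References

[1] H. Wang, F. Luo, J. Gao. Co-evolution of opinion and social tie dynamics towards structural balance. SODA 2022; arXiv:2107.05796.

[2] C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Trans. Automat. Control* 58 (2013).

[3] S. Marvel, J. Kleinberg, R. Kleinberg, S. Strogatz. Continuous-time model of structural balance. *PNAS* 108 (2011).

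[4] W. Mei, G. Chen, N. Friedkin, F. Dörfler. Structural balance and interpersonal appraisals dynamics: beyond all-to-all and two-faction networks. arXiv:2012.10151.

[5] G. Vaccario, P. Górski, G. Andres, M. Mariani, J. Hołyst. Structural balance in complex networks: from measurement to dynamics, emergence and implications. arXiv:2611.21963.

[6] E. Mossel, O. Tamuz. Opinion exchange dynamics. arXiv:1401.4770.

[7] D. Ferraioli, P. Goldberg, C. Ventre. Decentralized dynamics for finite opinion games. arXiv:1311.1610.

[8] J. Šíma, P. Orponen. Exponential transients in continuous-time Liapunov systems. *Theoret. Comput. Sci.* 306 (2003).

[9] P. Bérard, B. Helffer. Sturm's theorem on zeros of linear combinations of eigenfunctions. arXiv:1706.08247.

[10] M. Crum. Associated Sturm–Liouville systems. *Quart. J. Math.* 6 (1955).

[11] A. Veselov, A. Shabat. Dressing chains and the spectral theory of the Schrödinger operator. *Funct. Anal. Appl.* 27 (1993).

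[12] V. Adler, V. Sokolov. Vector systems of Painlevé type. arXiv:2512.18828.

[13] C. Gardner, J. Greene, M. Kruskal, R. Miura. Korteweg–de Vries equation and generalizations VI. *Comm. Pure Appl. Math.* 27 (1974).

## A Model

We use continuous dependence on parameters in the following form. Suppose a vector field is polynomial in the state and in a parameter $\eta$, and a solution for $\eta=0$ exists on a compact interval. Then for small $\eta$ the solution with the same initial value exists on that interval, and it converges uniformly as $\eta\to0$.

*Proof of Lemma 3.1.* For $i,j\in Y$ and $k\in X$, substitute

$$
v_i=\eta y_i,\qquad w_{ik}=\eta\omega_{ik},\qquad w_{ij}=B_{ij}+\eta^2z_{ij}
$$

into (1). The equation for $v_k$ is its equation on $G[X]$ plus the term $\eta^2\sum_i\omega_{ik}y_i$. The equation for $y_i$ is that of (2) plus $\eta^2\sum_jz_{ij}y_j$. The other equations do not involve $\eta$ and are as stated. Continuous dependence gives the result. ∎

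*Proof of Lemma 3.2.* For $\delta>0$, put $B_{kl}=B_{lk}=\delta^{k-l}A_{kl}$ when $k>l$, and $B_{kk}=0$. Under the substitution $y_k=\delta^kx_k^\delta$, the system $y'=By$ becomes

$$
(x_k^\delta)'=\sum_{l<k}A_{kl}x_l^\delta+\sum_{l>k}\delta^{2(l-k)}A_{lk}x_l^\delta .
$$

With the initial value of $x$, its solution tends uniformly to $x$ as $\delta\to0$.

For the edge $ij$ we have $B_{ij}=0$. Choose the initial value of $z_{ij}$ so that $\delta^{-i-j}z_{ij}$ tends to the given primitive. Now apply Lemma 3.1 with $X=\emptyset$, taking $\eta$ sufficiently small for each $\delta$. ∎

## B Reversals on the Complete Graph

### B.1 Proof of Proposition 4.3

The constant matrix $L=cI-C$ is positive semidefinite, and $Le=0$. Put

$$
R(t)=cI+\sigma W^2=L+VV^T.
$$

This matrix commutes with $W$, and $Re=\lambda V$.

**Part 1.** Let $x$ be a unit eigenvector of $W(t)$. If $x\cdot V(t)=0$, then $x$ is orthogonal to $\mathcal K(t)=\mathbb R^d$, which is impossible. Therefore

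$$
x^TRx=x^TLx+(x\cdot V)^2>0 .
$$

An orthonormal eigenbasis of $W(t)$ diagonalizes $R(t)$, so $R(t)$ is positive definite. Thus $\lambda V=Re\ne0$, and $\lambda$ never vanishes.

If $Lx=0$ for a vector $x$, then $Rx=(x\cdot V)V$, so $x$ is a multiple of $R^{-1}V$. The kernel of $L$ is therefore the line spanned by $e$.

**Part 2.** Define

$$
\Pi=I-\frac{Ve^T}{\lambda},\qquad \mu=\frac{\lambda'}{\lambda}=\frac{e^TWV}{\lambda},\qquad U=\Pi WV=WV-\mu V .
$$

The matrix $\Pi$ projects onto $e^\perp$ along $V$. In particular, $U\in e^\perp$ and $\Pi V=0$. Differentiation gives

$$
(V/\lambda)'=U/\lambda,\qquad \Pi'=-Ue^T/\lambda,\qquad \Pi W'=\sigma\Pi VV^T=0. \tag{4}
$$

It follows that

$$
U'=\Pi'WV+\Pi W^2V=-\mu U+\Pi W^2V=\Pi WU. \tag{5}
$$

Since $e^TL=0$ and $\Pi V=0$, we have $\Pi R=\Pi L=L$. Transposing gives $L=R\Pi^T$. Set

$$
S=\Pi WL=\Pi WR\,\Pi^T .
$$

This matrix is symmetric because $W$ and $R$ commute, and its range lies in $e^\perp$. By (4) and $e^TR=\lambda V^T$,

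$$
S'=\Pi'WL=-\frac1\lambda\,Ue^TRW\Pi^T=-UV^TW\Pi^T=-UU^T. \tag{6}
$$

Now restrict all matrices to $e^\perp$. There $L$ is invertible, and (5) reads $U'=SL^{-1}U$. Put

$$
\widetilde V=L^{-1/2}U,\qquad \widetilde W=L^{-1/2}SL^{-1/2}.
$$

Then $\widetilde W$ is symmetric. Since $L$ is constant, (5) and (6) give $\widetilde V'=\widetilde W\widetilde V$ and $\widetilde W'=-\widetilde V\widetilde V^T$. The first identity in (4) is the required formula. ∎

### B.2 Proof of Proposition 4.4

**Opinions.** The eigenvalues of $\operatorname{diag}(1,\dots,n)+\mathbf 1\mathbf 1^T$ are the roots of $\sum_i(\mu-i)^{-1}=1$. They satisfy $k<\mu_k<k+1$ for $k<n$, and $\mu_n>n$. Normalizing the eigenvectors $\big((\mu_k-i)^{-1}\big)_i$ gives an orthonormal basis $u_1,\dots,u_n$. The $i$-th entry of $u_k$ is positive for $k\ge i$ and negative for $k<i$.

For $\Gamma>0$, put

$$
B=\Gamma\sum_k k\,u_ku_k^T,\qquad y(t)=\sum_k(-1)^k\exp\big(\Gamma(kt-k^2/2)\big)\,u_k .
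$$

Then $y'=By$. For large $\Gamma$, the $k$-th term dominates every coordinate at time $t=k$. Hence the signs of $y_i(1),\dots,y_i(n)$ alternate, except between times $i-1$ and $i$ when $i\ge2$. So $y_1$ has at least $n-1$ reversals, and each other $y_i$ has at least $n-2$. Apply Lemma 3.1 with $X=\emptyset$.

**Ties.** The polynomial $T_{2n-3}'$ has $2n-4$ real roots, so it factors as $fg$ with $f,g$ real of degree $n-2$. Put $x_k=t^{k-1}$ for $k\le n-2$, $x_{n-1}=f$ and $x_n=g$.

Both $f'$ and $g'$ are combinations of $x_1,\dots,x_{n-2}$. Thus $x'=Ax$ for a strictly lower triangular $A$ with $A_{n,n-1}=0$. By Lemma 3.2, positive multiples of $w_{n-1,n}$ can be made to tend to $T_{2n-3}$, which has $2n-3$ reversals on $[-1,1]$. ∎

## C Reversals on General Graphs

### C.1 Proof of Theorem 4.5

Since $G$ is connected and incomplete, it has distinct vertices $p\sim a\sim q$ with $p\not\sim q$. Extend the edges $pa$ and $aq$ to a spanning tree, and delete $a$. This leaves a forest $F$ on a set $X$ of $n-1$ vertices. Each component contains exactly one neighbor of $a$ in the spanning tree, which we call its root. The vertices $p$ and $q$ are roots of different components.

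**Step 1: the initial ties.** Let $D=\operatorname{diag}(d_k)_{k\in X}$, where $d_p=d_q=0$ and the other entries are distinct and nonzero. Consider $D+\delta A_F$, where $A_F$ is the adjacency matrix of $F$ and $\delta>0$ is small.

Within a component the $d_k$ are distinct. Each vertex $k$ therefore gives an eigenvalue $\beta=d_k+O(\delta)$ and an eigenvector $x=e_k+O(\delta)$ supported on its component, with $x_k=1$. Here $e_k$ is the coordinate vector. For $l\ne k$ in that component,

$$
x_l=\frac{\delta}{\beta-d_l}\sum_{jl\in F}x_j .
$$

Iterating gives $x_l=O(\delta^{\operatorname{dist}(k,l)})$. The neighbor of $l$ nearer to $k$ then supplies the leading term, so

$$
x_l=\delta^{\operatorname{dist}(k,l)}\Big(\prod_j(d_k-d_j)^{-1}+O(\delta)\Big),
$$

where $j$ runs over the path from $k$ to $l$, excluding $k$. In particular, $x$ is nonzero at the root.

On each of the components of $p$ and $q$, subtract an $O(\delta)$ multiple of the identity so that the eigenvalue near zero becomes exactly zero. Call the resulting matrix $B$. Its kernel has an orthonormal basis $\xi^p,\xi^q$, supported on those two components and tending to $e_p,e_q$ as $\delta\to0$. Its other eigenvalues $\beta_1,\dots,\beta_{n-3}$ are distinct and nonzero.

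Choose $\omega\in\mathbb R^X$ supported on the roots and nonzero at each of them, with $\omega\cdot\xi^p=2$ and $\omega\cdot\xi^q=-1$. Then $\omega$ is not orthogonal to the eigenvector of any $\beta_k$. Put

$$
\xi=\xi^p+2\xi^q,\qquad g_i=\xi_i\sum_{j\in X,\ j\sim i}\xi_j^2,\qquad \kappa=2\,\xi^p\cdot g-\xi^q\cdot g .
$$

Thus $B\xi=0$ and $\omega\cdot\xi=0$. The vertices $p,q$ have loops and $p\not\sim q$, so $g\to e_p+8e_q$ and $\kappa\to-6$ as $\delta\to0$. Fix $\delta$ so small that all the above holds and $\kappa\ne0$.

**Step 2: a limiting system.** Fix $\gamma\notin\{0,\beta_1,\dots,\beta_{n-3}\}$. For $i,j\in X$, and on edges of $G$ only, substitute

$$
v_i=\eta\xi_i+\eta^3y_i,\qquad v_a=\eta^4u,
$$
$$
w_{ij}=B_{ij}+\eta^2z_{ij},\qquad w_{ai}=\eta\omega_i+\eta^5\theta_i,\qquad w_{aa}=\gamma+\eta^5\theta_a .
$$

Because $B\xi=0$ and $\omega\cdot\xi=0$, system (1) becomes a system for $(y,u,z,\theta)$ that is polynomial in $\eta$. Writing $Z=[z_{ij}]$, at $\eta=0$ it is

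$$
z_{ij}'=\xi_i\xi_j,\qquad y'=By+Z\xi,\qquad u'=\gamma u+\omega\cdot y, \tag{7}
$$

together with $\theta_i'=u\xi_i$ and $\theta_a'=0$. Its solutions exist for all time. By continuous dependence, it suffices to find one in which $u$ has $n$ reversals.

**Step 3: the attainable functions.** Let $Z(0)$ be $h$ times the identity on the component of $p$, and zero elsewhere. Then $Z(t)\xi=h\xi^p+tg$. Solving for $y$ in an eigenbasis of $B$ gives

$$
\omega\cdot y=\frac\kappa2\,t^2+\alpha_1t+\alpha_0+\sum_{k=1}^{n-3}c_ke^{\beta_kt}.
$$

Here $\alpha_1$ equals $2h$ plus a constant independent of $h$ and $y(0)$. The numbers $\alpha_0$ and $c_k$ can be set independently through $y(0)$. So all coefficients except the first are free.

Let

$$
E=\operatorname{span}\{1,\ t,\ t^2,\ e^{\gamma t},\ e^{\beta_1t},\dots,e^{\beta_{n-3}t}\}.
$$

If $f\in E$ has $t^2$-coefficient $-\kappa/(2\gamma)$, then $f'-\gamma f$ has the form displayed for $\omega\cdot y$. Since $u(0)$ is also free, $f$ occurs as $u$ in a solution of (7).

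The space $E$ has dimension $n+1$. Hence there are times $t_0<\dots<t_n$ at which evaluation $E\to\mathbb R^{n+1}$ is bijective. The functions that strictly alternate in sign at these times form a nonempty open subset of $E$, so one of them has a nonzero $t^2$-coefficient. A nonzero multiple of it occurs as $u$ and has $n$ reversals. ∎

### C.2 Proof of Proposition 4.7

Fix $\Gamma>0$. Let $Y=\{p,q,b\}$, let $B_{pb}=B_{bp}=B_{qb}=B_{bq}=\Gamma$, and let the other entries of $B$ vanish. Let $J$ be the set of common neighbors of $p$ and $q$ in $X$, and let $J_b$ be the set of neighbors of $b$ in $X$.

Take the $\nu$-th solution in a sequence by which $a$ emits $P'$. Write $\epsilon=\epsilon_\nu$ and $s=v_a/\epsilon$. The opinion equations in (2) are

$$
\begin{aligned}
y_p'&=\Gamma y_b+\sum_{k\in J}\omega_{pk}v_k+\omega_{pa}v_a,\\
y_q'&=\Gamma y_b+\sum_{k\in J}\omega_{qk}v_k,\\
y_b'&=\Gamma(y_p+y_q)+\sum_{k\in J_b}\omega_{bk}v_k .
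\end{aligned}
$$

Keep the variables $y_p$ and $\omega_{pk}$ for $k\in J$. Replace the others through the invertible substitution

$$
\omega_{pa}=\epsilon r,\quad y_p+y_q=\epsilon^2x,\quad y_b=\epsilon^2u,\quad \omega_{pk}+\omega_{qk}=\epsilon^2\xi_k,\quad \omega_{bk}=\epsilon^2\zeta_k .
$$

The equations for $y$ and $\omega$ become the linear system

$$
\begin{aligned}
y_p'&=\epsilon^2(\Gamma u+rs)+\sum_{k\in J}\omega_{pk}v_k, &\qquad \omega_{pk}'&=y_pv_k,\\
x'&=2\Gamma u+rs+\sum_{k\in J}\xi_kv_k, & \xi_k'&=xv_k,\\
u'&=\Gamma x+\sum_{k\in J_b}\zeta_kv_k, & \zeta_k'&=uv_k,\\
r'&=y_ps .
\end{aligned} \tag{8}
$$

No negative power of $\epsilon$ appears, although the $v_k$ may be much larger than $\epsilon$. This is where the assumption on the neighbors of $p$ and $q$ is used.

As $\nu\to\infty$, we have $\epsilon\to0$, $v_k\to0$ and $s\to P'$ uniformly. The coefficients of (8) therefore converge uniformly to those of

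$$
y_p'=0,\qquad r'=y_pP',\qquad x'=2\Gamma u+rP',\qquad u'=\Gamma x, \tag{9}
$$

with the remaining variables constant. Define the polynomial

$$
u_\Gamma=-\frac1{2\Gamma}\sum_{j\ge0}\frac{(PP')^{(2j)}}{(2\Gamma^2)^j},
$$

where the sum is finite. It satisfies $u_\Gamma''=2\Gamma^2u_\Gamma+\Gamma PP'$. Hence (9) has the solution

$$
y_p=1,\qquad r=P,\qquad u=u_\Gamma,\qquad x=u_\Gamma'/\Gamma,
$$

with the remaining variables zero. Solve (8) with the same values at $t=0$, and call its $u$-component $u^\nu$. By Grönwall's inequality, $u^\nu\to u_\Gamma$ uniformly on $I$.

For each fixed $\nu$, apply Lemma 3.1. Choose $0<\eta_\nu\le1$ so small that the resulting solution of (1) on $G$ satisfies

$$
\Big|\frac{v_b}{\eta_\nu\epsilon_\nu^2}-u^\nu\Big|\le\frac1\nu,\qquad |V|\le\sup_I|V^\nu|+\frac1\nu\qquad\text{on } I.
$$

These solutions show that $b$ emits $u_\Gamma$, and therefore also $-2\Gamma u_\Gamma$. As $\Gamma\to\infty$, the latter tends uniformly to $PP'$. Emitted functions are closed under uniform limits, so $b$ emits $PP'$. ∎
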